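# Counting and Locating the Nonreal Eigenvalues of High-Order One-Sided Finite-Difference Laplacians

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a uniform grid in an interval, the $m$-point one-sided Dirichlet Laplacian has a real and positive spectrum for $m=5$, while computations show nonreal eigenvalues for wider stencils. We determine how many eigenvalues leave the real axis, and where they go, as the odd width $m$ tends to infinity. Uniformly in the number $n\ge m-2$ of interior points, there are $2m/3+o(m)$ nonreal eigenvalues. If $n\ge(1+\eta)m$ for a fixed $\eta>0$, their number is
$$\frac{2m}{3}-\frac{4}{\sqrt3\,\pi}\log\log m+O(1).$$
They are asymptotically distributed along an explicit curve, and $(0.1491\ldots+o(1))m$ of them have negative real part. At unit mesh size the spectral radius is $(\log m-\xi_*+o(1))^2$, where $\xi_*$ is determined by the zeros of Volterra's function. For all sufficiently large $m$, the semidiscrete heat equation is unstable on every admissible grid.

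**Keywords:** Discrete Laplacian, one-sided differences, spurious eigenvalues, Toeplitz matrix, stability

**AMS subject classifications (2020).** 65N06, 15A18, 15B05, 65M12

## 1 Introduction

The Dirichlet problem
$$-u''=\lambda u\quad\text{in }(0,1),\qquad u(0)=u(1)=0,$$
has real and positive eigenvalues. A discretization with a nonreal eigenvalue gives a growing solution of the semidiscrete wave equation. One with an eigenvalue of negative real part does the same for the heat equation. High-order finite differences are exposed to both defects, because shifting the stencil near the boundary destroys symmetry.

For fourth-order schemes there are positive results. Price [7] applied oscillation matrices to approximations of Bramble–Hubbard type. Feng, Gao, and Shao [3] proved that the Bramble–Hubbard scheme and the five-point one-sided scheme have real and positive spectra.

At higher orders the evidence has been computational. Zhao [11] found spurious modes of one-sided schemes, and de Curtò and de Zarzà [1] report nonreal eigenvalues for mimetic operators of orders six and eight. In [3], exact Sturm sequences exhibit nonreal eigenvalues for $n=50$ and $m=7,9,\dots,41$. A proof that they occur at general order is left open there.

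In this work, we ask how much of the spectrum is lost as the order grows, and whether the lost eigenvalues at least remain in the right half-plane. We show that their number is asymptotic to two thirds of the stencil width, whatever the grid. A fixed proportion of them lie in the left half-plane. We also find their limiting distribution, the extreme eigenvalues and, when $n\ge(1+\eta)m$, the count up to a bounded error. These results are asymptotic in $m$, and we do not determine the first unstable width.

The fraction two thirds is related to a classical fact. Equispaced polynomial interpolation needs six points per wavelength; see Trefethen and Weideman [9]. The same authors relate resolution limits of this kind to the proportion of accurate eigenvalues of collocation matrices [10]. Equispaced collocation is the case $n=m-2$ of our results. Our method combines the parity splitting used in [3] with normal modes in the spirit of [5]. The main difficulty is to obtain estimates that are uniform in both $m$ and $n$.

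Section 2 defines the scheme and states the theorems. Section 3 counts and locates the eigenvalues, Section 4 treats the extreme ones, and Section 5 concludes. Two lemmas are proved in the appendices.

## 2 Preliminaries

### 2.1 The One-Sided Scheme

Let $m=2\ell+1\ge3$ and $n\ge m-2$, and put
$$N=n+1,\qquad K=n+2-m\ge0.$$
Given $u_1,\dots,u_n$, set $u_0=u_N=0$. Let $p_i$ be the polynomial of degree less than $m$ that interpolates $u$ at the $m$ consecutive integers starting from $\max(\min(i-\ell,K),0)$. Define $L\in\mathbb R^{n\times n}$ by
$$(Lu)_i=-p_i''(i),\qquad 1\le i\le n.$$
The one-sided Laplacian of [3, 11] with mesh size $h=1/N$ is $h^{-2}L$. Eigenvalues are counted with algebraic multiplicity.

Throughout, limits are taken as $m\to\infty$ through odd integers. **All $O$ and $o$ terms are uniform in $n$.**

**Theorem 1.** *Let $\nu(m,n)$ be the number of nonreal eigenvalues of $L$.*

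1. *For $n\ge m-2$, we have $\nu(m,n)=2m/3+o(m)$.*
2. *For fixed $\eta>0$ and $n\ge(1+\eta)m$,*
$$\nu(m,n)=\frac{2m}3-\frac4{\sqrt3\,\pi}\log\log m+O_\eta(1).$$

To describe the location of the eigenvalues, define
$$\gamma(\alpha)=\Bigl(\frac{\pi-\alpha}2-i\log\bigl(2\sin\tfrac\alpha2\bigr)\Bigr)^2,\qquad 0<\alpha\le\frac\pi3 .$$
This curve leaves the real axis at $\gamma(\pi/3)=\pi^2/9$. It lies in the left half-plane exactly when $\alpha<\alpha_*$, where $\alpha_*=0.2342\ldots$ is the unique root in $(0,\pi/3)$ of $2\sin(\alpha/2)=e^{-(\pi-\alpha)/2}$.

**Theorem 2.** *The following hold for $n\ge m-2$.*

1. *For every bounded continuous function $f$ on $\mathbb C$, the nonreal eigenvalues satisfy*
$$\frac1m\sum_{\lambda\notin\mathbb R}f(\lambda)=\frac1\pi\int_0^{\pi/3}\Bigl(f(\gamma(\alpha))+f\bigl(\overline{\gamma(\alpha)}\bigr)\Bigr)d\alpha+o(1).$$
2. *The number of eigenvalues with negative real part is $(2\alpha_*/\pi+o(1))m$.*
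3. *For fixed $\theta\in(0,\pi)$, the number of eigenvalues in $(0,\theta^2]$ is*
$$\frac{(n-m)\theta+m\min(\theta,\pi/3)}\pi+o(n).$$

The extreme eigenvalues are governed by the entire function
$$V(\xi)=\int_0^\infty\frac{e^{\xi t}}{\Gamma(1+t)}\,dt,$$
which is Volterra's function [2, §18.3] evaluated at $e^\xi$.

**Theorem 3.** *The function $V$ has zeros, and their real parts attain a minimum $\xi_*$. For $n\ge m-2$, the eigenvalues of $L$ satisfy*
$$\max|\lambda|=(\log m-\xi_*+o(1))^2,\qquad \min\operatorname{Re}\lambda=-(\log m-\xi_*+o(1))^2 .$$
*In particular, there is an $m_0$ such that $\dot u=-h^{-2}Lu$ has exponentially growing solutions for every odd $m\ge m_0$ and every $n\ge m-2$.*

### 2.2 The Central Symbol

For sequences on $\mathbb Z$, let $(Du)_j=u_{j+1}-u_j$ and $(Tu)_j=2u_j-u_{j-1}-u_{j+1}$. The symbol of $T$ is $s(z)=2-z-z^{-1}$. We use the classical series
$$\Theta(s)=4\arcsin^2\frac{\sqrt s}2=\sum_{k\ge1}a_ks^k,\qquad a_k=\frac2{k^2\binom{2k}k}=\int_0^1\!\!\int_0^1\bigl(xy(1-y)\bigr)^{k-1}dx\,dy. \tag{2.1}$$
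It converges absolutely for $|s|\le4$, and $a_{k+1}<a_k/4$. Moreover $\Theta(s(e^{i\theta}))=\theta^2$ for $-\pi\le\theta\le\pi$, and $\Theta(s(z))=-\log^2z$ when $|s(z)|<4$.

Let $P(s)=\sum_{k=1}^\ell a_ks^k$. This polynomial increases on $[0,4]$ and takes values in $[0,\pi^2]$ there. Also,
$$|\Theta(s)-P(s)|\le\pi^2(|s|/4)^{\ell+1},\qquad |s|\le4. \tag{2.2}$$
Since $P(s(e^t))=-t^2+O(t^{m+1})$, we have $P(T)p=-p''$ for polynomials of degree less than $m$. Thus $P(T)$ is the central $m$-point formula.

For a polynomial $F$, let $\hat F_k$ be the coefficient of $z^k$ in $F(s(z))$, and let $\mathcal T(F)=[\hat F_{i-j}]_{0\le i,j<K}$. This matrix is empty if $K=0$. The Fourier series of $\theta^2$ gives
$$|\hat P_k|\le\sum_{j\ge1}a_j\binom{2j}{j+k}=\frac2{k^2},\qquad k\ne0. \tag{2.3}$$
We write $\Lambda=\log m$. The letters $c,C$ denote positive constants independent of $m$ and $n$.

## 3 Spectral Analysis of the One-Sided Scheme

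The matrix $L$ is centrosymmetric, so it is the direct sum of its restrictions $L_\varepsilon$, $\varepsilon=\pm1$, to the vectors with $u_{N-j}=-\varepsilon u_j$.

The analysis has three steps. **Step A** reduces each block to a scalar equation. **Step B** finds real solutions by the intermediate value theorem, and **Step C** finds nonreal solutions by Rouché's theorem. The two lower bounds add up to $n$, within the stated errors.

### 3.1 Step A: Computation of a Characteristic Function

**Definition 1.** Fix $\lambda$ and $\varepsilon$. A nonzero polynomial $A(z)=\sum_{r=0}^\ell A_rz^r$ is *admissible* if
$$\bigl(P(s(z))-\lambda\bigr)g(z)=A(1/z)+\varepsilon z^{K-1}A(z) \tag{3.1}$$
for some $g(z)=\sum_{j=0}^{K-1}g_jz^j$.

Equation (3.1) forces $g_{K-1-j}=\varepsilon g_j$. For $\lambda\neq0$ and any polynomial $A$, define the Taylor coefficient
$$J_\lambda(A)=[w^{m-1}]\;\frac{A(1-w)}{(1-w)\bigl(\log^2(1-w)+\lambda\bigr)}.$$

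**Lemma 1.** *A number $\lambda\ne0$ is an eigenvalue of $L_\varepsilon$ if and only if $J_\lambda(A)=0$ for some admissible $A$.*

*Proof.* Each vector $(u_0,\dots,u_N)$ has a unique extension to $\mathbb Z$ such that $g=D^mu$ is supported in $[0,K-1]$. The extension agrees with a polynomial of degree less than $m$ on each of the ranges $j\le m-1$ and $j\ge K$. If $u_0=u_N=0$, then $Lu$ is the restriction of $P(T)u$ to $[1,n]$.

Consider a nonzero extended sequence with $u_{N-j}=-\varepsilon u_j$ and $(P(T)-\lambda)u=0$ on $[1,n]$. We do not yet require $u_0=0$. We can write
$$(P(T)-\lambda)u=v^-+v^+,\qquad v^-_j=0\ \ (j>0),\qquad v^+_j=-\varepsilon v^-_{N-j}. \tag{3.2}$$
Put $A_r=(D^mv^-)_{-r}$, which vanishes for $r>\ell$. Applying $D^m$ to (3.2) gives (3.1), because $m$ is odd and $N-m=K-1$. The operator $P(T)-\lambda$ is bijective on polynomials of degree less than $m$. Hence $A=0$ would imply $g=0$ and then $u=0$. So $A$ is admissible.

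Conversely, an admissible $A$ determines $v^-$ by summation:
$$v^-_j=-\sum_{r\le -j}A_r\binom{m-1-r-j}{m-1}.$$
Any solution of $D^mu=g$ satisfies (3.2) up to a polynomial of degree less than $m$. By the bijectivity above, exactly one solution satisfies (3.2). It is nonzero, and by uniqueness it has the required parity.

It remains to compute $u_0$. Let $p$ be the polynomial that agrees with $u$ for $j\le m-1$. Evaluating (3.2) far to the left gives
$$p''(t)+\lambda p(t)=[w^{m-1}]\,A(1-w)(1-w)^{t-1}.$$
Therefore
$$p(t)=[w^{m-1}]\,\frac{A(1-w)(1-w)^{t-1}}{\log^2(1-w)+\lambda},$$
and $u_0=J_\lambda(A)$. ∎

Away from the real axis, the admissible polynomial is unique up to scaling.

**Lemma 2.** *Suppose $d=\operatorname{dist}(\lambda,[0,\pi^2])>0$. The admissible polynomials are the nonzero multiples of a single polynomial $A^\lambda$ with $A^\lambda(0)=1$. It depends analytically on $\lambda$, and $|A^\lambda_r|\le\max(1,4.2/d)$.*

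*Proof.* If $K=0$, equation (3.1) gives $A=A_0(1-\varepsilon z)$. If $K\ge1$, it is equivalent to
$$(\mathcal T(P)-\lambda)g=A_0(e_0+\varepsilon e_{K-1}),\qquad A_r=\sum_j\hat P_{r+j}g_j\quad(r\ge1),$$
where $e_j$ are the coordinate vectors. The symmetric matrix $\mathcal T(P)$ has spectrum in $[0,\pi^2]$, so $\|g\|_2\le2|A_0|/d$. Now apply Cauchy–Schwarz, using (2.3) and $(\sum_{k\ge1}4k^{-4})^{1/2}<2.1$. ∎

Near the real axis we use plane waves. For $\kappa\ne0$, put
$$\sigma=s(\kappa),\qquad\lambda=P(\sigma),\qquad W(s)=\frac{P(s)-P(\sigma)}{s-\sigma},$$
and suppose that $\mathcal T(W)$ is invertible. Given a sequence $\varphi$, extend $g=\mathcal T(W)^{-1}(\varphi_j)_{0\le j<K}$ by zero and put $y=W(T)g$. Then $y=\varphi$ on $[0,K-1]$, and $y_j=0$ for $j\le-\ell$. For $\varphi_j=\kappa^j$, define
$$\begin{aligned}B_\kappa(z)&=(\sigma-s(z))\sum_{r\ge1}(\kappa^{-r}-y_{-r})z^r\\&=(\kappa^{-1}-z)\Bigl(1-(\kappa-z)\sum_{r=1}^{\ell-1}y_{-r}z^{r-1}\Bigr).\end{aligned} \tag{3.3}$$
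Also define
$$\Phi(z)=\Phi_K(z;\sigma)=1-\sum_{j=0}^{K-1}c_jz^{j+1},\qquad (c_j)=\mathcal T(W)^{-1}(\hat W_{j+1})_{0\le j<K}.$$
The symmetry of $\mathcal T(W)$ gives $y_{-1}=\sum_jc_j\kappa^j$. Hence
$$B_\kappa(0)=\kappa^{-1}\Phi(\kappa),\qquad B_\kappa(\kappa)=\kappa^{-1}-\kappa,\qquad B_\kappa(1/\kappa)=0. \tag{3.4}$$

**Lemma 3.** *If $\mathcal T(W)$ is invertible and $\kappa\ne\pm1$, then $B_\kappa+\varepsilon\kappa^{K-1}B_{1/\kappa}$ is admissible for $\lambda=P(\sigma)$.*

*Proof.* Call this polynomial $A$, and take $\varphi_j=\kappa^j+\varepsilon\kappa^{K-1-j}$. Since $(T-\sigma)\varphi=0$,
$$(P(T)-\lambda)g=(T-\sigma)(y-\varphi).$$
The sequence $y-\varphi$ vanishes on $[0,K-1]$, and the reflection $j\mapsto K-1-j$ multiplies it by $\varepsilon$. By (3.3), its part on $j<0$ contributes $A(1/z)$ to the generating function of the right side. Its other part therefore contributes $\varepsilon z^{K-1}A(z)$. Finally, $A(\kappa)=\kappa^{-1}-\kappa\neq0$. ∎

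The next two lemmas supply the uniform estimates. They are proved in Appendices A and B.

**Lemma 4.** *Fix $\sigma_0\in(0,4)$ and let $m$ be large. Constants may depend on $\sigma_0$.*

1. *For complex $|\sigma|\le\sigma_0$, the matrix $\mathcal T(W)$ is invertible and $|c_j|\le C(1+j)^{-2}e^{-j/m}$. The functions $\Phi_K(z;\sigma)$ are uniformly bounded and equicontinuous on $|z|\le e^{1/m}$, $|\sigma|\le\sigma_0$. The coefficients of $B_\kappa$ are $O(1)$ if $|\kappa|\le e^{1/m}$, and those of $\kappa^{K-1}B_{1/\kappa}$ are $O(1)$ if $|\kappa|\le1$.*
2. *For $\sigma\in[0,4]$, the matrix $\mathcal T(W)$ is invertible and $\Phi$ has no zero in $|z|\le1$. If also $\sigma\le\sigma_0$, the branch of $\log\Phi$ vanishing at $0$ is $O(1)$ on this disc.*
3. *For $|\kappa|=1$, the coefficient of $z^r$ in $B_\kappa$ has modulus at most $C\sqrt m\,2^r|\Phi(\kappa)|$.*

**Lemma 5.** *Let $\lambda=-\mu^2\neq0$ with $\operatorname{Re}\mu\ge-1$, and put $\omega=e^{-\mu}$. Let $\deg A\le\ell$ and $|A_r|\le2^rM$ for all $r$.*

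1. *If $|\Lambda-\mu|\ge6$, then*
$$J_\lambda(A)=\frac{A_0\bigl(1+O(|\Lambda-\mu|^{-1})\bigr)+O(M/m)}{\Lambda^2-\mu^2}-\chi\,\frac{A(\omega)+\omega^mA(1/\omega)}{2\mu(1-\omega)^m}. \tag{3.5}$$
*Here $\chi=1$ if $|\operatorname{Im}\mu|\le5\pi/6$ and $\operatorname{Re}\mu<\Lambda$, and $\chi=0$ otherwise.*
2. *If $A_0=1$, $M=O(1)$, and $\xi=\Lambda-\mu$ stays in a bounded set, then $-2\Lambda J_\lambda(A)=V(\xi)+o(1)$ uniformly.*

The two terms in (3.5) can balance near the circle $|1-\omega|=1$, which meets the unit circle at $e^{\pm i\pi/3}$. This is the origin of the curve $\gamma$. The denominator $\Lambda^2-\mu^2$ produces the term $\log\log m$.

### 3.2 Step B: The Real Eigenvalues

Put
$$\theta_*=\frac\pi3+\frac{4\log\Lambda}{\sqrt3\,m}.$$

**Lemma 6.** *Fix $\theta_0\in(0,\pi)$, and let $I$ be an open interval with endpoints in $[0,\theta_0]\cup\{\pi\}$. Then $L$ has at least*
$$\frac{K|I|+m\,|I\cap(0,\theta_*)|}\pi-O(1)$$
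*distinct eigenvalues of the form $P(4\sin^2(\theta/2))$ with $\theta\in I$.*

*Proof.* Let $\kappa=e^{i\theta}$, $\lambda=P(s(\kappa))$, and $Z(\theta)=J_\lambda(B_\kappa)$. For $0<\theta<\pi$,
$$J_\lambda(B_\kappa+\varepsilon\kappa^{K-1}B_{1/\kappa})=Z+\varepsilon\kappa^{K-1}\overline Z.$$
By Lemmas 1 and 3, $\lambda$ is an eigenvalue whenever $\kappa^{1-K}Z^2$ is real. We follow the argument of this quantity, using (3.5) with $\mu=-i\sqrt\lambda$.

**The range $0<\theta\le2\pi/3$.** We also allow complex $\theta$ with $|\theta-\pi/3|\le1/10$ and $|\operatorname{Im}\theta|\le1/m$. By (2.2), $\sqrt\lambda=\theta(1+O(e^{-cm}))$. By Lemma 4, $|\Phi(\kappa)|$ is bounded above and below, and $B_\kappa'=O(m^2)$ on $|z|\le e^{2/m}$. Thus (3.4) gives
$$B_\kappa(\omega)+\omega^mB_\kappa(1/\omega)=-2i\sin\theta+O(|\theta|e^{-cm}).$$
Consequently $Z=X+Y$, where the two terms of (3.5) are analytic in $\theta$ and satisfy
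$$X=\frac{\Phi(\kappa)}{\kappa\Lambda^2}(1+o(1)),\qquad Y=-\frac{\sin\theta}{\theta\,(1-\kappa)^m}(1+o(1)). \tag{3.6}$$

Let $H=X/Y$. For real $\theta$, the modulus $|H|$ is comparable to $(2\sin(\theta/2))^m/\Lambda^2$. Since $m\log(2\sin(\theta_*/2))=2\log\Lambda+o(1)$, we have $|H|<1$ for $\theta\le\theta_*-C/m$ and $|H|>1$ for $\theta\ge\theta_*+C/m$.

Take a disc of radius $1/m$ centered between these two values. By equicontinuity, $H(1-\kappa)^{-m}$ is a constant times $1+o(1)$ on this disc. Cauchy's estimate gives, at the center,
$$\frac{d}{d\theta}\log|H|=\frac m2\cot\frac\theta2+o(m)>0.$$
Hence $|H|=1$ at exactly one point $\theta_c=\theta_*+O(1/m)$.

**The range $2\pi/3\le\theta\le\pi$.** Lemma 4(3) allows $M=C\sqrt m\,|\Phi(\kappa)|$. Since $|\omega|=1$ and $|1-\omega|^2\ge3-o(1)$, the second term of (3.5) is $O(M(3/4)^\ell)$. Therefore
$$Z=\frac{\Phi(\kappa)}{\kappa\Lambda^2}(1+o(1)). \tag{3.7}$$

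**The count.** On $(0,\theta_c)$ we have $Z=Y(1+H)$ with $\operatorname{Re}(1+H)>0$. Since $\arg(1-\kappa)=(\theta-\pi)/2$, a continuous argument of $\kappa^{1-K}Z^2$ there is
$$-(K+m)\theta+\text{const}+O(1).$$
On $(\theta_c,\pi]$ we use $Z=X(1+1/H)$ and then (3.7). A continuous argument there is
$$-K\theta+2\operatorname{Im}\log\Phi(\kappa)+\text{const}+O(1).$$

By Lemma 4(2), $\operatorname{Im}\log\Phi(\kappa)$ is continuous in $\theta$, and it is $O(1)$ for $\theta\le\max(\theta_0,2\pi/3)$. It vanishes at $\theta=\pi$, because $\Phi$ is positive on $[-1,0]$. Now apply the intermediate value theorem on $I\cap(0,\theta_c)$ and on $I\cap(\theta_c,\pi)$. Distinct values of $\theta$ give distinct eigenvalues, because $P$ is increasing. ∎

Taking $I=(0,\pi)$ and using $n=K+m-2$, we obtain, for all $n\ge m-2$,
$$\nu(m,n)\le m\Bigl(1-\frac{\theta_*}\pi\Bigr)+O(1)=\frac{2m}3-\frac{4\log\Lambda}{\sqrt3\,\pi}+O(1). \tag{3.8}$$

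### 3.3 Step C: The Nonreal Eigenvalues

We now take $\omega$ in the upper half of the open unit disc as the variable, with $\mu=-\log\omega$ and $\lambda=-\mu^2$. The map $\omega\mapsto\lambda$ is injective, and
$$\operatorname{Im}\lambda=2\arg\omega\,\log(1/|\omega|)>0.$$
Fix $\varepsilon$ and put $Q(\omega)=A^\lambda(\omega)+\omega^mA^\lambda(1/\omega)$. We work on the simply connected set
$$\Omega=\bigl\{\omega=1-e^{\varrho-i\alpha}:\ 0<\alpha<\tfrac\pi2,\ \ |\varrho|\le\min(\alpha/100,\,m^{-1/2}),\ \ |\omega|\le r_0\bigr\}$$
in two cases:

- **(a)** $K\ge0$ is arbitrary and $r_0=1-\delta$, with $\delta>0$ small and fixed.
- **(b)** $K\ge\eta m$ and $r_0=1-C_0/m$, with $C_0$ sufficiently large in terms of $\eta$.

Constants may depend on $\delta$ or $\eta$, respectively.

**Lemma 7.** *In both cases, for large $m$, the coefficients of $A^\lambda$ are $O(1)$ on $\Omega$, and $Q$ has an analytic logarithm that is $O(1)$ on $\Omega$.*

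*Proof.* We cover $\Omega$ by three regions.

**The region $|\omega|\le1/3$.** On $\Omega$ we have $|\arg\omega-(\pi-\alpha)/2|\le|\varrho|/\alpha\le1/100$. In this region it follows that $\arg\omega\ge1.39$ and $\operatorname{Im}\lambda>3$. Lemma 2 gives $|A^\lambda_r|\le1.4$, so $|Q-1|\le0.7+o(1)$.

**The middle region.** Suppose that $0.3\le|\omega|\le1-1/m$ and $\bigl||1-\omega|-1\bigr|\le1/100$. Then $|s(\omega)|=|1-\omega|^2/|\omega|<3.41$. By (2.2) and Rouché's theorem, there is $\kappa=\omega+O(e^{-cm})$ with $P(s(\kappa))=\lambda$.

The polynomial $\tilde A=B_\kappa+\varepsilon\kappa^{K-1}B_{1/\kappa}$ has bounded coefficients by Lemma 4(1). It equals $\tilde A(0)A^\lambda$ by Lemmas 2 and 3. From (3.4) we get
$$\begin{aligned}\tilde A(0)\,Q(\omega)&=(\kappa^{-1}-\kappa)(1-\varepsilon\kappa^N)+O(e^{-cm}),\\ \kappa\tilde A(0)&=\Phi(\kappa)+\varepsilon\kappa^{K+1}\Phi(1/\kappa).\end{aligned} \tag{3.9}$$

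Fix any small $\delta>0$ and restrict further to $|\omega|\le1-\delta/2$. This gives a domain independent of $m$ and $n$. On it, (3.9) gives $|Q|\ge c$, while Lemma 2 bounds $|Q|$ and the coefficients of $A^\lambda$ from above. The harmonic function $\log|Q|$ is thus bounded, so $Q'/Q$ is bounded on compact subsets of the interior. Hence $\log Q$ has bounded oscillation on $\Omega\cap\{1/3\le|\omega|\le1-\delta\}$. This proves case (a).

**The region $|\omega|\ge1-\delta$ in case (b).** Here $\kappa$ is within $O(\delta)$ of $\kappa_0=e^{i\pi/3}$, and $s(\kappa_0)=1$. By Lemma 4, $|\Phi(\kappa_0;1)|$ is bounded above and below. Moreover $\Phi(\kappa;\sigma)/\Phi(\kappa_0;1)$ is as close to $1$ as we wish when $\delta$ is small. The decay of $c_j$ gives
$$|\kappa^N|+|\kappa^{K+1}\Phi(1/\kappa)|\le C\bigl(|\kappa|^{K/2}+K^{-1}\bigr)\le Ce^{-\eta C_0/3}+o(1).$$
Choose $\delta$ small and $C_0$ large. Then (3.9) shows that $|\tilde A(0)|\ge c$, and that $Q$ equals $(1-\kappa_0^2)/\Phi(\kappa_0;1)$ with relative error at most $1/2$. Both assertions follow. ∎

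**Lemma 8.** *In case (a), let $k_1=(1/6-\delta)m$. In case (b), let*
$$k_1=\frac m6-\frac{\log\Lambda}{\sqrt3\,\pi}-C_1,$$
*with $C_1$ sufficiently large. There is a constant $k_0$ such that, for large $m$ and each integer $k\in[k_0,k_1]$, the block $L_\varepsilon$ has an eigenvalue $-\log^2\omega_k$ in the upper half-plane, where*
$$\omega_k=1-\exp\frac{t_k-2\pi ik}m,\qquad t_k=O(\log\log k).$$
*Different $k$ give different eigenvalues.*

*Proof.* Let $\omega\in\Omega$, with $m|\omega|$ larger than a suitable constant. Since $\Lambda-\mu=\log(m\omega)$, formula (3.5) applies with $\chi=1$. The equation $J_\lambda(A^\lambda)=0$ becomes
$$(1-\omega)^m=G(\omega),\qquad G=\frac{(\Lambda^2-\mu^2)\,Q}{2\mu(1+E)},$$
where $E$ is analytic and $|E|\le1/2$. Use Lemma 7 for $Q$, and principal logarithms for $\Lambda\pm\mu$, $2\mu$, and $1+E$. This defines a single analytic branch with
$$\log G=\log\bigl|(\Lambda^2-\mu^2)/\mu\bigr|+O(1). \tag{3.10}$$

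Put $\mu_k=-\log(1-e^{-2\pi ik/m})$ and $\tau_k=\log|(\Lambda^2-\mu_k^2)/\mu_k|$. We have $|\operatorname{Im}\mu_k|>1$, $\Lambda-\mu_k=\log k+O(1)$, and
$$1\le|\Lambda+\mu_k|/|\mu_k|\le2+|\Lambda-\mu_k|.$$
Hence $0\le\tau_k\le2\log\log k+O(1)$.

For a constant $R$, consider
$$\omega(t)=1-\exp\frac{t-2\pi ik}m,\qquad|t-\tau_k|\le R.$$
If $k\ge k_0(R)$ and $m$ is large, these points satisfy the restriction on $\varrho$ in the definition of $\Omega$. Also $m|\omega|$ is as large as required, and $|\mu-\mu_k|\le1/2$.

We check that $|\omega|\le r_0$. In case (a), this follows from $|\omega|=2\sin(\pi k/m)+o(1)$. In case (b),
$$\alpha\le\frac\pi3-\frac{2\log\Lambda/\sqrt3+2\pi C_1-R}m,\qquad\varrho\le\frac{2\log\Lambda+R+O(1)}m.$$
The function $2\cos\alpha$ is decreasing, with derivative $-\sqrt3$ at $\pi/3$. So, for $C_1$ large in terms of $R$ and $C_0$,
$$1-|\omega|^2=e^\varrho(2\cos\alpha-e^\varrho)\ge2C_0/m.$$

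Thus $\omega(t)\in\Omega$, and (3.10) gives $|\log G(\omega(t))-\tau_k|\le C_2$ with $C_2$ independent of $R$. Take $R=C_2+1$. By Rouché's theorem, $t=\log G(\omega(t))$ has a solution $t_k$ in the disc, and Lemma 1 gives the eigenvalue. The points $\omega_k$ are distinct because
$$m\log(1-\omega_k)-\log G(\omega_k)=-2\pi ik. \qquad∎$$

*Proof of Theorem 1.* Each $k$ in Lemma 8 gives one conjugate pair in each of the two blocks. Hence $\nu(m,n)\ge4(k_1-k_0)-4$. Case (a) with $\delta\to0$, together with (3.8), proves part 1. Case (b), together with (3.8), proves part 2. ∎

*Proof of Theorem 2.* For $\delta m\le k\le(1/6-\delta)m$, the eigenvalues in Lemma 8 equal $\gamma(2\pi k/m)+o(1)$. By (3.8), these eigenvalues from both blocks, with their conjugates, comprise all but $8\delta m+O(1)$ of the nonreal eigenvalues. Passing to Riemann sums and letting $\delta\to0$ proves part 1.

Lemma 6 and Theorem 1 leave room for only $o(m)$ nonpositive real eigenvalues. The limiting measure in part 1 gives no mass to the imaginary axis, so part 2 follows.

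For part 3, apply Lemma 6 to $(0,\theta)$ and to $(\theta+\delta,\pi)$. For large $m$, the resulting eigenvalues lie in $(0,\theta^2]$ and $(\theta^2,\pi^2]$, respectively. The two lower bounds and $\nu(m,n)$ add up to $n-O(\delta n)-o(m)$. Letting $\delta\to0$ shows that the first lower bound is sharp up to $o(n)$. ∎

## 4 Spectral Analysis of the Extreme Eigenvalues

*Proof of Theorem 3.* Fix a real constant $b$. Suppose that $\lambda=-\mu^2$ is an eigenvalue with $\operatorname{Re}\mu\ge0$ and $|\mu|\ge\Lambda-b$. We first show that, for large $m$,
$$|\Lambda-\mu|\le C(b). \tag{4.1}$$
By Lemma 2, the coefficients of $A^\lambda$ have modulus at most $1$. If $\chi=1$, the definition of $\chi$ gives $|\Lambda-\mu|\le|b|+2\pi$. If $\chi=0$ and $|\Lambda-\mu|$ exceeds a suitable constant, then (3.5) gives $J_\lambda(A^\lambda)\ne0$, contrary to Lemma 1. This proves (4.1).

Now put $\lambda=-(\Lambda-\xi)^2$. By Lemma 5(2), the analytic functions $-2\Lambda J_\lambda(A^\lambda)$ of $\xi$ converge locally uniformly to $V$, uniformly in $n$ and $\varepsilon$. Their zeros correspond to the eigenvalues of $L_\varepsilon$. Since $V(0)>0$, Hurwitz's theorem shows that the finite limit points of these zeros are exactly the zeros of $V$, along any sequence of pairs $(m,n)$ with $m\to\infty$.

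Lemma 8 with $k=k_0$ supplies a bounded zero $\xi=\log(m\omega_{k_0})$. Therefore $V$ has a zero $\xi_0$. Take $b=\operatorname{Re}\xi_0+1$. Every zero of $V$ with real part less than $b$ is a limit of zeros to which (4.1) applies. Such zeros form a bounded, hence finite, set. So the minimum $\xi_*$ is attained.

It follows that some eigenvalue has bounded $\xi$ with $\operatorname{Re}\xi=\xi_*+o(1)$. Every eigenvalue with $|\mu|\ge\Lambda-b$ has bounded $\xi$ with $\operatorname{Re}\xi\ge\xi_*-o(1)$. For bounded $\xi$, both $|\lambda|^{1/2}$ and $(-\operatorname{Re}\lambda)^{1/2}$ equal $\Lambda-\operatorname{Re}\xi+o(1)$. All other eigenvalues satisfy $|\lambda|^{1/2}<\Lambda-\xi_*-1$, which completes the proof. ∎

*Remark.* Although positivity fails, $L$ is nonsingular for every odd $m\ge3$ and every $n\ge m-2$. Indeed, suppose $Lu=0$, extend $u$ as in Lemma 1, and let $W=P/s$. Then $W(T)u$ is affine on $[0,N]$, so $\mathcal T(W)D^mu=0$. Since $W\ge1$ on $[0,4]$, the sequence $u$ is a polynomial of degree less than $m$. The polynomial $W(T)u$ has the same degree and is affine at $N+1\ge m$ points. Hence $u$ is affine, and the boundary conditions give $u=0$.

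## 5 Conclusion

As the width $m$ grows, the one-sided Dirichlet Laplacian has $2m/3+o(m)$ nonreal eigenvalues on every uniform grid with $n\ge m-2$. They follow a curve that branches from the real spectrum at six points per wavelength, and the outermost ones have real part asymptotic to $-h^{-2}\log^2m$. Refining the grid does not remove them. The smallest width with an eigenvalue in the left half-plane remains to be found, as does the second term of the count when $n-m=o(m)$.

## Appendix A. On the Toeplitz Estimates

We prove Lemma 4. Jaffard's theorem [6] states that if a matrix is invertible on $\ell^2(\mathbb Z)$ and has entries $O((1+|i-j|)^{-2})$, then its inverse has entries of the same order. For finite matrices, the resulting constant depends only on the original constant and on a bound for the norm of the inverse. To see this, apply the theorem to the direct sum of a supposed sequence of counterexamples.

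**Part 1.** The coefficient of $s^j$ in $W$ is $\sum_{i=j+1}^\ell a_i\sigma^{i-j-1}$, whose modulus is at most $a_{j+1}/(1-\sigma_0/4)$. By (2.3),
$$|\hat W_k|\le C(1+|k|)^{-2},\qquad \hat W_k=0\quad\text{for }|k|\ge\ell.$$
By (2.1), $W(s)$ converges, uniformly for $s\in[0,4]$ and $|\sigma|\le\sigma_0$, to
$$\frac{\Theta(s)-\Theta(\sigma)}{s-\sigma}=\int_0^1\!\!\int_0^1\frac{dx\,dy}{(1-st)(1-\sigma t)},\qquad t=xy(1-y).$$
This limit has real part at least $1/2$, because $|\sigma t|<1$. So the Hermitian part of $\mathcal T(W)$ is at least $1/3$ for large $m$.

Conjugation by $\operatorname{diag}(e^{\pm j/m})$ changes $\mathcal T(W)$ by a matrix of norm at most
$$\sum_{|k|<\ell}|\hat W_k|(e^{|k|/m}-1)=O(\Lambda/m).$$
Both conjugated matrices therefore have inverses of norm at most $4$, and their own entries are $O((1+|i-j|)^{-2})$. Jaffard's theorem gives
$$|(\mathcal T(W)^{-1})_{ij}|\le C(1+|i-j|)^{-2}e^{-|i-j|/m}. \tag{A.1}$$

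Convolving with $\hat W$ gives the bound on $c_j$. This bound implies that $\Phi$ is bounded and equicontinuous in $z$. Equicontinuity in $\sigma$ follows from Cauchy's estimate with a slightly larger $\sigma_0$.

If $|\varphi_j|\le e^{j/m}$ on $[0,K-1]$, then (A.1) gives $|g_j|\le Ce^{j/m}$. Hence $y_{-r}=\sum_{j<\ell}\hat W_{r+j}g_j=O(1)$. Apply this to $\varphi_j=\kappa^j$ and to $\varphi_j=\kappa^{K-1-j}$. The coefficient bounds follow from (3.3), since $|\sigma|\le4$ implies $1/7\le|\kappa|\le7$.

**Part 2.** For $\sigma\in[0,4]$ we have $1\le W\le P'(4)\le Cm$ on $[0,4]$, so $\mathcal T(W)$ is positive definite. Use the inner product with weight $W(s(e^{it}))\,dt/2\pi$. The polynomial $\Phi_K$ has constant term $1$ and is orthogonal to $z,\dots,z^K$. It is therefore the reversed monic orthogonal polynomial.

The classical theory [4], [8, Chapter 1] gives real numbers $\beta_K\in(-1,1)$ with
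$$\Phi_{K+1}(z)=\Phi_K(z)-\beta_Kz^{K+1}\Phi_K(1/z),\qquad\|\Phi_{K+1}\|^2=(1-\beta_K^2)\|\Phi_K\|^2. \tag{A.2}$$
It also gives $\Phi_K(z)\neq0$ and $|z^K\Phi_K(1/z)|\le|\Phi_K(z)|$ for $|z|\le1$.

Suppose $\sigma\le\sigma_0$. Since $-\beta_K$ is the coefficient of $z^{K+1}$ in $\Phi_{K+1}$, part 1 gives $|\beta_K|\le C(1+K)^{-2}$. Since $1\le\|\Phi_K\|^2\le\hat W_0\le C$ for all $K$, we also have $1-\beta_K^2\ge c$. Hence
$$|\log\Phi_K(z)|\le-\sum_{j\ge0}\log(1-|\beta_j|)\le C,\qquad|z|\le1.$$

**Part 3.** Let $q_r$ be $z^{-r}$ minus its orthogonal projection onto $\operatorname{span}\{1,\dots,z^{K-1}\}$. The symmetry of $\mathcal T(W)$ gives $q_r(\kappa)=\kappa^{-r}-y_{-r}$, and $\|q_r\|^2\le Cm$.

The function $q_r$ lies in the span of the mutually orthogonal functions $z^{-i}\Phi_{K+i-1}(z)$, $1\le i\le r$. Each of them has norm at least $1$. By (A.2), its modulus at $\kappa$ is at most $2^{i-1}|\Phi_K(\kappa)|$. Cauchy–Schwarz gives $|q_r(\kappa)|\le C\sqrt m\,2^r|\Phi_K(\kappa)|$. The first line of (3.3) completes the proof. ∎

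## Appendix B. On the Contour Integral

We prove Lemma 5. Let $\psi=\pi$ if $|\operatorname{Im}\mu|\le5\pi/6$, and $\psi=2\pi/3$ otherwise. The contour $\mathcal C$ arrives from infinity along $\arg z=-\psi$, follows $|z|=1/m$ counterclockwise, and leaves along $\arg z=\psi$. When $\psi=\pi$, the rays are the two sides of the negative axis.

The number $J_\lambda(A)$ is minus the residue at $z=1$ of
$$F(z)=\frac{A(z)}{z(\log^2z-\mu^2)(1-z)^m}.$$
Since $\deg A<m$, the residue theorem on $\{|z|>1/m,\ |\arg z|<\psi\}$ gives
$$J_\lambda(A)=\frac1{2\pi i}\int_{\mathcal C}F(z)\,dz+\sum_{z\neq1}\operatorname{Res}F.$$

**The residues.** If $|\operatorname{Im}\mu|>5\pi/6$, there are no further poles in the region. Otherwise the candidates are $\omega$ and $1/\omega$. Because $m$ is odd, their residues are
$$-\frac{A(\omega)}{2\mu(1-\omega)^m}\qquad\text{and}\qquad-\frac{\omega^mA(1/\omega)}{2\mu(1-\omega)^m}.$$
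Both poles lie in the region if $\operatorname{Re}\mu<\Lambda$. If $\operatorname{Re}\mu>\Lambda$, only the second does. Its residue is then $O(M(2|\omega|)^{\ell+1}/|\mu|)$ with $|\omega|<1/m$, so it is absorbed by the error in (3.5).

**The integral.** Put $x=mz$, so that
$$\log^2z-\mu^2=(\Lambda-\mu-\log x)(\Lambda+\mu-\log x).$$
Both factors have modulus at least $\pi/6$ on $\mathcal C$. On the rays this follows from the choice of $\psi$. On the arc it follows from $|\Lambda-\mu|\ge6$ and $\operatorname{Re}\mu\ge-1$.

For $a=\Lambda\pm\mu$, we therefore have $|a|\le C(1+|\log x|)\,|a-\log x|$. Since $|\Lambda+\mu|\ge|\Lambda-\mu|-2$, it follows that
$$\frac{\Lambda^2-\mu^2}{\log^2z-\mu^2}=1+O\Bigl(\frac{(1+|\log x|)^4}{|\Lambda-\mu|}\Bigr). \tag{B.1}$$

On the rays, $|1-z|^2\ge1+|z|+|z|^2\ge(1+|z|/2)^2$. Hence
$$\int_{\mathcal C}(1+|x|)(1+|\log x|)^4\frac{|dz|}{|z|\,|1-z|^m}=O(1).$$
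Also $\frac1{2\pi i}\int_{\mathcal C}(1-z)^{-m}\,dz/z=1$, by the residue theorem. Together with (B.1), these facts give the contribution of $A_0$ in (3.5).

For $|z|\le1/4$ we have $|A(z)-A_0|\le4M|x|/m$. For $|z|\ge1/4$ on the rays,
$$\frac{|A(z)-A_0|}{|1-z|^m}\le\frac{M\ell}{|z|}\Bigl(\frac{\max(1,2|z|)}{1+|z|+|z|^2}\Bigr)^{\ell}\le\frac{M\ell}{|z|}\Bigl(\frac{16}{21}\Bigr)^\ell.$$
So $A-A_0$ contributes $O(M/m)/|\Lambda^2-\mu^2|$. This proves part 1.

**Bounded $\xi$.** Enlarge the arc to $|x|=R$, where $R$ is fixed and $\log R\ge|\xi|+1$. The pole $\omega=e^\xi/m$ is now outside the region, and the residue at $1/\omega$, if present, is exponentially small. On the contour, $\operatorname{Re}(\log x-\xi)\ge1$ and
$$\frac{2\Lambda}{\Lambda+\mu-\log x}=1+O\Bigl(\frac{(1+|\log x|)^2}\Lambda\Bigr).$$
The preceding bounds and dominated convergence give
$$-2\Lambda J_\lambda(A)=\frac1{2\pi i}\int\frac{e^x\,dx}{x(\log x-\xi)}+o(1),$$
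where the integral is over the rescaled contour. Substitute $(\log x-\xi)^{-1}=\int_0^\infty e^{\xi t}x^{-t}\,dt$. The double integral converges absolutely, and Hankel's formula for $1/\Gamma(1+t)$ identifies it with $V(\xi)$. ∎
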